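# Sharp iteration bounds for the inexact augmented Lagrangian method for strongly orthogonal decompositions of tensors

Claude

*Autonomous unpublished manuscript*

**Abstract**
Short strongly orthogonal decompositions of a tensor can be sought by minimizing the $l_1$-norm of its core over orthogonal factor matrices. Hu proposed an inexact augmented Lagrangian method with a proximal alternating inner solver for this problem, and proved that its limit points are KKT points. We determine how the worst-case number of inner sweeps needed to reach an $\epsilon$-KKT point depends on $\epsilon$. The method is run with warm starts, a zero initial multiplier and fixed penalty and proximal constants, on tensors with entries in $[-1,1]$. For order $k\ge3$, dimension $n\ge3$ and small $\epsilon$, we construct tensors on which it needs $\Omega(\epsilon^{-2}\min\{1.17^n,\epsilon^{-1}\})$ sweeps from the identity factors, for every choice of inner tolerances in $(0,1]$. With suitable tolerances, $O(\epsilon^{-3})$ sweeps always suffice, with a constant polynomial in the dimensions for fixed order, and $O(\epsilon^{-2})$ sweeps suffice in each fixed tensor space. The worst-case complexity is thus $\Theta(\epsilon^{-2})$ for fixed $k,n\ge3$. For fixed $k$ it is $\epsilon^{-3}$, up to logarithmic factors, already when $n$ is logarithmic in $1/\epsilon$. The same construction shows that the exponent in the known $O(\epsilon^{-3})$ bound for the Riemannian inexact augmented Lagrangian method with gradient steps cannot be lowered.

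**Keywords** Strongly orthogonal decomposition · Augmented Lagrangian method · Iteration complexity · Lower bound

**Mathematics Subject Classification** 15A69 · 90C26 · 90C60

## 1 Introduction

A choice of orthonormal basis in each mode expands a tensor into mutually strongly orthogonal rank one tensors [11]. The coefficients form the *core*, and a sparse core is a short decomposition. Hu [8] showed that the strongly orthogonal rank is the least number of nonzero entries of a core, and proposed to minimize the $l_1$-norm of the core in its place. His algorithm is an inexact augmented Lagrangian method (ALM) whose subproblems are solved by proximal alternating minimization (PAM) [1]; see [5] for a related scheme for matrices. One sweep of PAM costs a soft-thresholding and one polar decomposition per mode.

Three observations motivate this article. The first is that the theory in [8] is qualitative. Every inner loop terminates and every limit point is a KKT point [8, Propositions 3.3 and 4.2], but the work is not bounded. The reported sweep counts range from about fifty to several hundred thousand, even for tensors with at most a thousand entries.

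The second is that related methods do have bounds. For Riemannian ALMs with gradient descent as the inner solver, $O(\epsilon^{-3})$ steps suffice to reach an $\epsilon$-KKT point. This was proved by Deng et al. [6] when the nonsmooth term is composed with a linear map, and by Xu et al. [14] for nonlinear maps and the classical multiplier update. Si et al. [13] obtain $O(\epsilon^{-2})$ for a Riemannian ADMM, under an assumption that excludes the entrywise $l_1$-norm on Stiefel manifolds with at least two columns. It is natural to ask which exponent is correct for the tensor problem.

The third is that the usual lower bounds do not answer this question. The bounds of [3,4] for smooth minimization, and the recent ones of [12] for linearized ALMs, use objective functions designed within a large function class. Here the objective is prescribed, and only the entries of a tensor can be chosen.

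Our contributions are as follows. They concern Algorithm 2.2, which is the method of [8] with warm starts and zero initial multiplier, applied with fixed parameters to tensors with entries in $[-1,1]$.

(1) For order $k\ge3$, dimension $n\ge3$ and small $\epsilon$, there is a nonempty open set of tensors on which the method, started at the identity factors, needs $\Omega(\epsilon^{-2}\min\{1.17^n,\epsilon^{-1}\})$ sweeps (Theorem 4.1). The inner tolerances may be any numbers in $(0,1]$, even ones chosen adaptively with knowledge of the tensor and of $\epsilon$.

(2) For a class of tolerances that contains the rule implemented in [8], the method needs $O(N^6\epsilon^{-3})$ sweeps, where $N$ is the number of entries and the order is fixed. In a fixed tensor space it needs only $O(\epsilon^{-2})$ sweeps, uniformly over the tensors and without any nondegeneracy assumption (Theorem 3.2). By (1), both exponents are sharp, and the constant in the second bound must grow at least exponentially with $n$.

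(3) The lower bound extends to the method of [14] with the polar retraction and the step sizes analyzed there (Corollary 4.8).

The hard tensors are chains of $2\times2\times2$ tensors of complex multiplication. These force the rotation angles in the factors to follow the Fibonacci recurrence, and so create an exponentially long valley. The idea of such a valley comes from Nesterov's Chebyshev–Rosenbrock functions [7,9]. A valley alone is not enough here, since accurate inner solves could cross it while the penalty is still small. We therefore add a trigger, made of small entries, which keeps the factors at rest until the penalty has reached order $1/\epsilon$. The $O(\epsilon^{-2})$ upper bound uses Yomdin's estimate of near-critical values [15,16]. Tame geometry was used earlier to obtain faster rates for gradient descent on a fixed function [10].

Section 2 states the algorithm and collects basic estimates. The upper bounds are proved in Sect. 3 and the lower bounds in Sect. 4. Section 5 contains concluding remarks. Three technical proofs are placed in the appendices.

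## 2 Preliminaries

### 2.1 Approximate KKT points

Let $\mathcal A\in\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_k}$ and $N=n_1\cdots n_k$. We write $\|\cdot\|$ for the Hilbert–Schmidt norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise norms, and $\mathcal A_{[j]}$ for the mode-$j$ flattening. For a tuple $\mathbb U=(U^{(1)},\dots,U^{(k)})$ of orthogonal matrices, the core is the matrix-tensor product $\mathcal G(\mathbb U)=(U^{(1)},\dots,U^{(k)})\cdot\mathcal A$. The problem is

$$\min_{\mathbb U}\ f(\mathbb U):=\|\mathcal G(\mathbb U)\|_1. \tag{1}$$

With $\operatorname{skew}M=(M-M^{\mathsf T})/2$, put

$$\chi(\mathbb U,\mathcal X):=\Big(\sum_{j=1}^k\big\|\operatorname{skew}\big(\mathcal X_{[j]}\mathcal G(\mathbb U)_{[j]}^{\mathsf T}\big)\big\|^2\Big)^{1/2}.$$

This is the norm of the Riemannian gradient of $\mathbb U\mapsto\langle\mathcal X,\mathcal G(\mathbb U)\rangle$.

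**Definition 2.1** The tuple $\mathbb U$ is an *$\epsilon$-KKT point* if there are tensors $\mathcal B',\mathcal X'$ with

$$\|\mathcal G(\mathbb U)-\mathcal B'\|\le\epsilon,\qquad \operatorname{dist}(\mathcal X',\partial\|\mathcal B'\|_1)\le\epsilon,\qquad \chi(\mathbb U,\mathcal X')\le\epsilon .$$

This is the notion used in [6], and it is implied by the one in [14]. The witnesses $\mathcal B',\mathcal X'$ need not be produced by the algorithm.

### 2.2 The algorithm

The augmented Lagrangian is

$$L_\rho(\mathbb U,\mathcal B;\mathcal X)=\|\mathcal B\|_1+\langle\mathcal X,\mathcal G(\mathbb U)-\mathcal B\rangle+\tfrac\rho2\|\mathcal G(\mathbb U)-\mathcal B\|^2 .$$

The *parameters* are $\rho_1>0$, $\gamma>1$, $\tau\in(0,1)$ and $0<\underline c\le\overline c$. Entrywise soft-thresholding at level $\lambda$ is denoted by $\mathrm T_\lambda$. Arithmetic is exact.

**Algorithm 2.2** *ALM with PAM* [8, Algorithms 3.1 and 4.1]

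Start from orthogonal factors $\mathbb U$, with $\mathcal B=\mathcal G(\mathbb U)$ and $\mathcal X=0$. *Stage* $s=1,2,\dots$ uses the penalty $\rho=\rho_s$ and a tolerance $\epsilon_s>0$. Steps 1 and 2 form a *sweep*.

Step 1: Choose $c_0,\dots,c_k\in[\underline c,\overline c]$, put $\mathcal G_0=\mathcal G(\mathbb U)$, and compute
$$\mathcal B^+=\mathrm T_{1/(\rho+c_0)}\Big(\frac{\rho\mathcal G_0+\mathcal X+c_0\mathcal B}{\rho+c_0}\Big),\qquad \mathcal Z=\rho\mathcal B^+-\mathcal X .$$

Step 2: For $j=1,\dots,k$, let the orthogonal matrix $R_j$ maximize $\langle R_j,M_j\rangle$, where
$$M_j=c_jI+\mathcal Z_{[j]}(\mathcal G_{j-1})_{[j]}^{\mathsf T}.$$
Replace $U^{(j)}$ by $R_jU^{(j)}$, and call the resulting core $\mathcal G_j$.

Step 3: Form $\Theta=(\Theta_0,\dots,\Theta_k)$, where
$$\Theta_0=\rho(\mathcal G_0-\mathcal G_k)-c_0(\mathcal B^+-\mathcal B),\qquad \Theta_j=\mathcal Z_{[j]}(\mathcal G_k-\mathcal G_j)_{[j]}^{\mathsf T}+c_j(I-R_j^{\mathsf T}).$$
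Replace $\mathcal B$ by $\mathcal B^+$. If $\|\Theta\|>\epsilon_s$, go to Step 1.

Step 4: Put $r_s=\|\mathcal G_k-\mathcal B\|$ and add $\rho(\mathcal G_k-\mathcal B)$ to $\mathcal X$. Set $\rho_{s+1}=\rho_s$ if $r_s\le\tau r_{s-1}$, and $\rho_{s+1}=\gamma\rho_s$ otherwise. For $s=1$ either choice is allowed.

Step 2 is the proximal block minimization of [8], written in terms of the increment $R_j$. Up to orthogonal factors, $\Theta$ is the residual [8, (30)]. The *iterates* are the initial $\mathbb U$ and its values after the sweeps, indexed $0,1,2,\dots$ across all stages.

It is convenient to allow more freedom. In an *admissible run*, a stage may end after any sweep with $\|\Theta\|\le1$, and the penalty may be multiplied by $\gamma$ even when $r_s\le\tau r_{s-1}$. Every run of Algorithm 2.2 with tolerances in $(0,1]$ is admissible.

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on the parameters and, in Sect. 3, on $k$.

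### 2.3 Basic estimates

For a sweep with resulting factors $\mathbb U^+$, put
$$\mathcal Y=\rho\mathcal G_0-\mathcal Z,\qquad \mathcal X^+=\rho\mathcal G_k-\mathcal Z.$$
If the stage ends with this sweep, then $\mathcal X^+$ is the next multiplier.

**Lemma 2.3** (One Sweep) *Every sweep satisfies*

$$\mathcal Y-c_0(\mathcal B^+-\mathcal B)\in\partial\|\mathcal B^+\|_1, \tag{2}$$
$$\operatorname{dist}(\mathcal X^+,\partial\|\mathcal B^+\|_1)\le\|\Theta\|,\qquad \chi(\mathbb U^+,\mathcal X^+)\le\|\Theta\|. \tag{3}$$

*In an admissible run, $\|\mathcal X\|_\infty\le2$. If the cores of all iterates preceding a sweep have entries in $[-a,a]$, then*

$$\|\mathcal B\|_\infty,\ \|\mathcal B^+\|_\infty\le a+2/\rho_1,\qquad \|\mathcal Y\|_\infty\le1+2\overline c\,(a+2/\rho_1). \tag{4}$$

*Proof* Relation (2) is the optimality condition of soft-thresholding. Its left side equals $\mathcal X^++\Theta_0$, which gives the first part of (3). By the optimality of $R_j$, the matrix

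$$H_j:=M_jR_j^{\mathsf T}=c_jR_j^{\mathsf T}+\mathcal Z_{[j]}(\mathcal G_j)_{[j]}^{\mathsf T} \tag{5}$$

is symmetric positive semidefinite. Since $\mathcal Z_{[j]}(\mathcal G_k)_{[j]}^{\mathsf T}=\Theta_j+H_j-c_jI$, we get $\operatorname{skew}(\mathcal X^+_{[j]}(\mathcal G_k)_{[j]}^{\mathsf T})=-\operatorname{skew}\Theta_j$. This proves (3), and hence the bound on $\mathcal X$.

Finally, $\mathcal B^+$ is obtained by shrinking a convex combination of $\mathcal G_0+\mathcal X/\rho$ and $\mathcal B$. Induction and (2) give (4). □

The next lemma groups the stages by their penalty, as is customary in the analysis of such update rules (cf. [2]).

**Lemma 2.4** (Penalty Sums) *Suppose that $\rho_sr_s\le\beta$ in all stages of an admissible run. Then, for all $r,P>0$,*

$$\sum_{s:\ r_s\ge r,\ \rho_s\le P}\rho_s\le C\sqrt{P\beta/r},\qquad \sum_{s:\ \rho_s\ge P}\rho_sr_s^2\le C\beta^2/P. \tag{6}$$

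*Proof* The stages with a given penalty $\rho$ are consecutive; number them $i=0,1,\dots$. All have $r_s\le\beta/\rho$, and all but the last have $r_s\le\tau^i\beta/\rho$. They therefore contribute at most $C\beta^2/\rho$ to the second sum.

If $\rho r>\beta$, none of them has $r_s\ge r$. Otherwise the number that do is at most
$$2+\frac{\log(\beta/(\rho r))}{\log(1/\tau)}\le C\sqrt{\beta/(\rho r)}.$$
Summing over the geometric progression of penalties gives (6). □

## 3 Upper bounds

Throughout this section $\|\mathcal A\|_\infty\le1$. Every core then has norm at most $\sqrt N$, and (4) gives $\|\mathcal Y\|\le CN$. The point of the next lemma is that the bound is linear in $\rho$; the proximal terms alone would give $\rho^2$.

**Lemma 3.1** (Decrease) *In an admissible run, a sweep lowers $L_\rho$ by an amount $d$ with $\|\Theta\|^2\le CN^{7/2}\rho\,d$. The total decrease within a stage is at most $CN^{3/2}$.*

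*Proof* Step 1 lowers $L_\rho$ by at least $\frac{c_0}2\|\mathcal B^+-\mathcal B\|^2$. The update of mode $j$ lowers it by $d_j=\langle\mathcal Z,\mathcal G_j-\mathcal G_{j-1}\rangle$.

Put $E=I-R_j^{\mathsf T}$. Then $E+E^{\mathsf T}=E^{\mathsf T}E$ and $(\mathcal G_j-\mathcal G_{j-1})_{[j]}=E(\mathcal G_j)_{[j]}$. By (5),

$$2d_j=2\langle H_j-c_jR_j^{\mathsf T},E\rangle=\langle H_j,E^{\mathsf T}E\rangle+c_j\|E\|^2\ge c_j\|E\|^2 .$$

Let $\mathcal Y_j=\rho\mathcal G_j-\mathcal Z$. Since $\|\mathcal Y_j\|^2=\|\mathcal Y_{j-1}\|^2-2\rho d_j$, we have $\|\mathcal Y_j\|\le\|\mathcal Y\|\le CN$. Substituting $\mathcal Z=\rho\mathcal G_j-\mathcal Y_j$ into (5) and pairing with $E^{\mathsf T}E$ yields

$$\rho\|\mathcal G_j-\mathcal G_{j-1}\|^2\le\langle H_j,E^{\mathsf T}E\rangle+(c_j+\|\mathcal Y_j\|\|\mathcal A\|)\|E\|^2\le CN^{3/2}d_j .$$

As $\|\mathcal Z\|\le CN\rho$ and $\rho\ge\rho_1$, the first assertion follows from the definition of $\Theta$.

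The bound $\|\mathcal X\|_\infty\le2$ gives $\rho_sr_s\le4\sqrt N$. Together with (4), this shows that $L_\rho\le CN^{3/2}$ at the start of each stage. On the other hand, $L_\rho\ge-\|\mathcal X\|^2/(2\rho)\ge-CN$. □

**Theorem 3.2** (Upper Bounds) *Let $\|\mathcal A\|_\infty\le1$ and $0<\epsilon\le1$, and suppose that*

$$\epsilon\le\epsilon_s\le\max\{\epsilon,\gamma^{1-s}\}\quad\text{for all }s. \tag{7}$$

*From any initial factors, Algorithm 2.2 reaches an $\epsilon$-KKT point within*
$$\min\{CN^6\epsilon^{-3},\ C_*\epsilon^{-2}\}$$
*sweeps. Here $C$ depends only on $k$ and the parameters, and $C_*$ only on $n_1,\dots,n_k$ and the parameters.*

Condition (7) allows $\epsilon_s\equiv\epsilon$. It also holds for the default tolerances and the default $\gamma$ of [8, Sect. 5], with $\epsilon$ equal to the tolerance floor used there.

*Proof* Every sweep of a stage except the last has $\|\Theta\|>\epsilon$. By Lemma 3.1, stage $s$ thus has at most $CN^5\rho_s/\epsilon^2$ sweeps.

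Let $S$ be the first stage with $\epsilon_S=\epsilon$ and $r_S\le\epsilon$. By (3), it ends at an $\epsilon$-KKT point. An earlier stage has $\gamma^{s-1}<1/\epsilon$ or $r_s>\epsilon$. Since $\rho_s\le\rho_1\gamma^{s-1}$, the penalties of stages of the first kind sum to at most $C/\epsilon$. For the second kind, apply (6) with $\beta=4\sqrt N$, $r=\epsilon$ and $P=\beta/\epsilon$. It follows that $S$ exists and

$$\sum_{s\le S}\rho_s\le C\sqrt N/\epsilon. \tag{8}$$

This proves the first bound.

For the second bound, let $C_*$ also change from line to line. Fix a stage and $\lambda>0$, and consider its sweeps with $\lambda/2<\|\Theta\|\le\lambda$. By Lemma 3.1, such sweeps exist only if $\lambda\le C_*\rho$, and the values of $L_\rho$ after any two of them differ by at least $\lambda^2/(C_*\rho)$. By (3), (4) and Lemma A.2, these values lie in at most $C_*$ intervals of length at most $C_*\lambda$. Hence there are at most $C_*\rho/\lambda$ such sweeps.

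Summing over $\lambda=2\epsilon,4\epsilon,\dots$ shows that the stage has at most $C_*\rho/\epsilon$ sweeps. Now apply (8). □

## 4 Lower bounds

**Theorem 4.1** (Lower Bound) *There are $\kappa,\epsilon_0>0$, depending only on the parameters, with the following property. For all $k\ge3$, $n\ge3$ and $0<\epsilon\le\epsilon_0$, there is a nonempty open set of tensors $\mathcal A\in(\mathbb R^n)^{\otimes k}$ with $\|\mathcal A\|_\infty\le1$ such that, in every admissible run from $\mathbb U=(I,\dots,I)$, no iterate of index less than*
$$\kappa\,\epsilon^{-2}\min\{1.17^n,\ \epsilon^{-1}\}$$
*is an $\epsilon$-KKT point.*

For $n=\lceil7\ln(1/\epsilon)\rceil$ the bound is $\kappa\epsilon^{-3}$. For fixed $k$, this matches Theorem 3.2 up to a power of $\log(1/\epsilon)$.

### 4.1 Tensors built from planes

Partition the coordinates of each mode into *blocks*, which are *planes* (pairs of coordinates) or *lines* (single coordinates). Planes occur only in the first three modes. A *term* $t$ selects one block in each mode, including at least one plane, and a sign $s_{tp}=\pm1$ for each of its planes $p$. We require the following.

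(S) A line belongs to at most one term, and two terms share at most two planes. If $t\ne t'$ share planes $p\ne p'$, then $s_{tp}s_{tp'}=-s_{t'p}s_{t'p'}$.

Let $\mathcal E_t$ be the complex rank one tensor whose factor is the coordinate vector on each line of $t$, and $\mathbf e_{p,0}-\mathrm is_{tp}\mathbf e_{p,1}$ on each plane $p$ of $t$. We call $\sum_t\operatorname{Re}(z_t\mathcal E_t)$ the *structured tensor with coefficients* $z_t\in\mathbb C$. Distinct terms have disjoint supports.

Put $\mu_t=1,2,4$ according as $t$ has one, two or three planes. On the support of $\mathcal E_t$, the tensor $\operatorname{Re}(z\mathcal E_t)$ has $\mu_t$ entries $\pm\operatorname{Re}z$ and $\mu_t$ entries $\pm\operatorname{Im}z$. Thus soft-thresholding preserves structured tensors, and acts separately on the real and imaginary parts of each coefficient. Moreover,

$$\langle\operatorname{Re}(z\mathcal E_t),\operatorname{Re}(z'\mathcal E_t)\rangle=\mu_t\operatorname{Re}(z\overline{z'}),\qquad \|\operatorname{Re}(z\mathcal E_t)\|_1=\mu_t|z|\,g(\arg z), \tag{9}$$

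where $g(\varphi)=|\cos\varphi|+|\sin\varphi|$. The function $g$ has period $\pi/2$, is $\sqrt2$-Lipschitz, and satisfies $g''=-g\in[-\sqrt2,-1]$ on $(0,\pi/2)$. By concavity,

$$g(\varphi)\ge1+\tfrac12\operatorname{dist}(\varphi,\tfrac\pi2\mathbb Z). \tag{10}$$

Let $\mathbb U(\theta)$ rotate each plane $p$ by the angle $\theta_p\in\mathbb R$ and fix all lines. If $\mathcal A$ has coefficients $a_t$, then $\mathcal G(\mathbb U(\theta))$ has coefficients
$$v_t=a_te^{\mathrm i\psi_t(\theta)},\qquad \psi_t(\theta)=\sum_{p\in t}s_{tp}\theta_p .$$
We call $\psi_t$ the *phase* of $t$. Fix
$$K=1+2\overline c\,(1+2/\rho_1),\qquad W=\min\{1/2,\ \underline c/(1700K)\},$$
and assume that

$$|a_t|\le W\ \text{ for all terms},\qquad \sum_{t\ni p}\mu_t|a_t|\le12W\ \text{ for all blocks }p. \tag{11}$$

In a sweep, the coefficients of $\mathcal G_0,\mathcal B,\mathcal X,\mathcal Y,\mathcal Z$ are denoted by $v_t,b_t,\xi_t,y_t,z_t$, so that $z_t=\rho v_t-y_t$. For a plane $p$ in mode $j$, let $v_t'$ be the coefficients of $\mathcal G_{j-1}$, and define
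$$\Phi_p=\sum_{t\ni p}s_{tp}\mu_t\operatorname{Im}(z_t\overline{v_t'}),\qquad \Gamma_p=\sum_{t\ni p}\mu_t|a_t|^2 .$$
We call $\Phi_p$ the *force* on $p$.

**Lemma 4.2** (A Sweep in Angles) *Assume (S) and (11). In an admissible run from the identity factors, $\mathcal B$ and $\mathcal X$ remain structured and the factors keep the form $\mathbb U(\theta)$. A sweep adds to $\theta_p$ a number $\Delta_p$ with $\operatorname{sign}\Delta_p=\operatorname{sign}\Phi_p$, and changes each phase by at most $0.13$. It lowers $L_\rho$ by an amount $d$, where*

$$d\ge\tfrac12\sum_p\Phi_p\Delta_p,\qquad \Phi_p\Delta_p\ge\tfrac12\rho\,\Gamma_p\Delta_p^2 . \tag{12}$$

The proof is given in Appendix B.

### 4.2 Two examples

A term is specified by its coefficient and its phase. It receives a line of its own in each mode in which it has no plane. Unused lines pad the tensor to the required dimension. Put
$$\delta=20\epsilon,\qquad e^{\mathrm i\alpha}=(4+3\mathrm i)/5,$$
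so that $\alpha\approx0.6435$, $g(\alpha)=7/5$ and $g'(\alpha)=1/5$.

**Example 4.3** Take a plane with angle $x$ in mode 1 and a plane with angle $\theta_1$ in mode 2. There is one *link*, with coefficient $W$ and phase $\theta_1-x$, and one *trigger*, with coefficient $\delta e^{\mathrm i\alpha}$ and phase $-x$. This tensor fits in dimension $3$. For this example we put $m=1$.

**Example 4.4** Let $F_1=F_2=1$ and $F_i=F_{i-1}+F_{i-2}$. Put $\eta=10^{-4}$, let $m\ge6$, and suppose that

$$w:=\epsilon F_m/\eta\ \le\ w_0:=\min\{\eta W/8,\ 1/(44\overline c)\}. \tag{13}$$

Take a plane with angle $x$ in mode 1, and planes with angles $\theta_1,\dots,\theta_m$ in the modes $2,3,1,2,3,1,\dots$. The terms are as follows.

| Terms | Coefficient | Phase | $\mu_t$ |
|---|---|---|---|
| link $2$ | $W$ | $\psi_2=\theta_2-\theta_1$ | 2 |
| links $i=3,\dots,m$ | $W$ | $\psi_i=\theta_i-\theta_{i-1}-\theta_{i-2}$ | 4 |
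| two drivers, indexed by $\pm$ | $we^{\mathrm i\alpha}$ | $\theta_1\pm x$ | 2 |
| four counterweights | $we^{\mathrm i\alpha}$ | $-\theta_1$ | 1 |
| $m$ triggers | $\delta e^{\mathrm i\alpha}$ | $-x$ | 1 |

Only consecutive links, and the two drivers, share two planes, and their signs satisfy (S). Each mode uses at most $3m$ coordinates.

The drivers and counterweights balance at $\theta=0$. Once the penalty is large, the triggers push $x$ away from zero and destroy this balance. The angle $\theta_1$ must then change, and the links allow this only if $\theta_m$ changes about $F_m$ times as much.

We take $\epsilon$ sufficiently small and, in Example 4.4, $m\ge m_0$ for a sufficiently large constant $m_0$. Then (11) holds. In Example 4.4, $o(1)$ denotes a quantity that tends to zero as $m\to\infty$, uniformly over all admissible runs and all $\epsilon$ satisfying (13). In particular, $\epsilon=o(1)$ and $m\delta/w=20\eta m/F_m=o(1)$.

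### 4.3 The waiting phase

Put $f_0=\|\mathcal A\|_1$ and $\Sigma_s=\rho_1+\dots+\rho_s$. Let $s_0$ be the first stage with $(\Sigma_{s_0}+\overline c)\delta>1$.

**Lemma 4.5** (Waiting) *In both examples, all angles remain zero before stage $s_0$. If the run reaches that stage, the following hold.*

(i) *At its start, each trigger has $b_t\in\{0,a_t\}$ and $\xi_t=\Sigma_{s_0-1}a_t$. The drivers, if present, have $b_+=b_-$ and $\xi_+=\xi_-$.*

(ii) *$\rho_{s_0}\ge\kappa/\delta$.*

(iii) *Let $D$ be the sum of the decreases $d$ over the sweeps performed since the start of stage $s_0$. Every subsequent iterate satisfies*
$$f(\mathbb U)+D\le f_0+Cm\delta. \tag{14}$$

*Proof* We use induction over the sweeps of the stages $s<s_0$. While the angles vanish, the coefficients of the links are real, so the links exert no force. All drivers and counterweights carry the same data. Their contributions to the force therefore cancel, with weights $2-2$ on $x$ and $2+2-4$ on $\theta_1$.

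A trigger has $\xi_t=\Sigma_{s-1}a_t$ and $|\rho v_t+\xi_t+c_0b_t|\le(\Sigma_s+\overline c)\delta\le1$. Hence $b_t^+=0$, and $z_t=-\Sigma_{s-1}v_t$ exerts no force. No angle moves, and at the end of the stage $\xi_t$ becomes $\Sigma_sa_t$. This proves the first assertion and (i).

The terms occupy $N'\le Cm$ entries, so $\rho_sr_s\le\beta:=4\sqrt{N'}$ in all stages. For $s<s_0$, the triggers give $r_s\ge\sqrt m\,\delta$. By (6),
$$\frac1{2\delta}\le\Sigma_{s_0}\le\rho_{s_0}+C\sqrt{\rho_{s_0}/\delta},$$
which implies (ii).

For (iii), write $r=\|\mathcal G(\mathbb U)-\mathcal B\|$. Since $\|\mathcal X\|_\infty\le2$,
$$\big|L_\rho-f(\mathbb U)-\tfrac\rho2r^2\big|\le3\|\mathcal G(\mathbb U)-\mathcal B\|_1\le\beta r .$$
Thus $L_\rho\ge f(\mathbb U)-\beta^2/(2\rho)$ always. At the start of stage $s_0$ we have $r\le\gamma\beta/\rho_{s_0}$, and so $L_\rho\le f_0+C\beta^2/\rho_{s_0}$.

Step 4 of stage $s$ raises the augmented Lagrangian by
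$$\rho_sr_s^2+\tfrac12(\rho_{s+1}-\rho_s)r_s^2\le\gamma\rho_sr_s^2.$$
By (6), these increases sum over $s\ge s_0$ to at most $C\beta^2/\rho_{s_0}$. Now (ii) gives (14). □

### 4.4 Location of the approximate KKT points

**Lemma 4.6** (Approximate KKT Points) *Let $\mathbb U(\theta)$ be an $\epsilon$-KKT point.*

(i) *In Example 4.3, $|x|>1/20$.*

(ii) *In Example 4.4, if $|\theta_1|\le\eta$, then $x\notin[0,1/10]$ and $f(\mathbb U(\theta))\ge f_0-w/500$.*

*Proof* Let $\mathcal B',\mathcal X'$ be witnesses, not necessarily structured, and put
$$q_t=\frac{\langle\mathcal X',\operatorname{Re}(\mathrm iv_t\mathcal E_t)\rangle}{\mu_t|a_t|}.$$
Since $\|\mathcal X'\|_\infty\le2$, we have $|q_t|\le3$. Differentiating $\langle\mathcal X',\mathcal G(\mathbb U(\theta))\rangle$ in a direction $u$ gives

$$\Big|\sum_t\mu_t|a_t|\,q_t\,\psi_t(u)\Big|\le\sqrt2\,\epsilon\|u\|. \tag{15}$$

Call $t$ *regular* if $|\operatorname{Re}v_t|$ and $|\operatorname{Im}v_t|$ both exceed $\epsilon$. On the support of a regular term, $\mathcal B'$ has the same signs as the core, and $\mathcal X'$ is within $\epsilon$ of this sign pattern. Hence

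$$|q_t-g'(\arg v_t)|\le\epsilon\quad\text{for regular }t. \tag{16}$$

(i) The direction $u=(1,1)$ in (15) gives $|q_t|\le2\epsilon/\delta=1/10$ for the trigger. If $|x|\le1/20$, the trigger is regular and $q_t\ge1/5-\sqrt2/20-\epsilon>1/10$, a contradiction.

(ii) We apply (15) twice. The first direction moves only $x$. The second moves $(\theta_1,\dots,\theta_m)$ along $(F_1,\dots,F_m)$; it has norm at most $\sqrt2F_m$ and leaves all link phases unchanged. We obtain

$$\Big|2w(q_+-q_-)-\delta\sum_{\text{triggers}}q_t\Big|\le\sqrt2\,\epsilon,\qquad \Big|2(q_++q_-)-\sum_{\text{counterweights}}q_t\Big|\le2\eta. \tag{17}$$

Suppose that $0\le x\le1/10$. Then the drivers and triggers are regular. Since $g'$ decreases on $(0,\pi/2)$, (16) gives $q_+-q_-\le2\epsilon$, and $q_t\ge1/10$ for each trigger. The expression inside the first absolute value in (17) is then at most $4\epsilon-2m\epsilon$, a contradiction.

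Now let $x$ be arbitrary. The counterweights are regular and have $|q_t-1/5|\le\sqrt2\eta+\epsilon$. By (17), $q_+-q_-=o(1)$ and
$$|q_\pm-1/5|\le(\sqrt2+\tfrac12)\eta+o(1).$$

Put $\varphi_\pm=\alpha+\theta_1\pm x$. If a driver is regular, then (16) and $g''\le-1$ place its $\varphi_\pm$ within $2\eta$ of $\alpha+\frac\pi2\mathbb Z$. If it is not regular, then $\varphi_\pm$ is within $2\eta$ of $\frac\pi2\mathbb Z$, because $\epsilon/w=o(1)$.

The sum $\varphi_++\varphi_-$ is within $2\eta$ of $2\alpha$, and both $\alpha$ and $2\alpha$ are at distance more than $1/4$ from $\frac\pi2\mathbb Z$. Hence both drivers are regular. The links contribute at least their initial value to $f$, so
$$f(\mathbb U(\theta))-f_0\ge-\sqrt2\,(4w\cdot2\eta+4w\cdot\eta)-m\delta\ge-w/500. \qquad\square$$

Lemma 4.6 does not exclude an approximate KKT point with $x$ slightly negative. The next lemma shows that the iterates move in the other direction, however the stages are timed.

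**Lemma 4.7** (Escape) *In Example 4.4, consider a sweep in a stage $s\ge s_0$. Suppose that this sweep and all earlier ones start with $|\theta_1|\le\eta$ and $x\le1/10$. Then it starts with $x\ge0$, and*
$$\Phi_x\ge2wx,\qquad 0\le\Delta_x=o(1).$$

The proof is given in Appendix C.

### 4.5 Proof of Theorem 4.1

By Lemma 4.6, the identity factors are not an $\epsilon$-KKT point in either example. By Lemma 4.5, we may therefore assume that the run reaches stage $s_0$. From (12) and the Cauchy–Schwarz inequality, every subsequent iterate of index $\ell\ge1$ satisfies

$$D\ge\frac{\rho_{s_0}\Gamma_p\,\theta_p^2}{4\ell}\quad\text{for every plane }p. \tag{18}$$

*Part I: Example 4.3.* Here $f\ge f_0-\delta$ along the run, so (14) gives $D\le C\delta$. At an $\epsilon$-KKT iterate, $|x|>1/20$. Since $\Gamma_x\ge2W^2$ and $\rho_{s_0}\ge\kappa/\delta$, (18) gives $\ell\ge\kappa\epsilon^{-2}$.

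*Part II: Example 4.4.* The terms other than links can lower $f$ by at most $\frac25(8w+m\delta)$. By (10) and (14),
$$D+W\sum_{i=2}^m\operatorname{dist}(\psi_i,\tfrac\pi2\mathbb Z)\le4w .$$
The link phases start at zero and change by at most $0.13$ per sweep, and $4w/W\le\eta/2$. By induction, they never pass to another multiple of $\pi/2$. Thus every iterate satisfies

$$D\le4w,\qquad \sum_{i=2}^m|\psi_i|\le\eta/2. \tag{19}$$

Solving the recurrence defined by the links gives
$$\theta_m=F_m\theta_1+\sum_{i=2}^mF_{m-i+1}\psi_i .$$
Let $\ell$ be the first index with $|\theta_1|>\eta$, or $\ell=\infty$ if there is none. If $\ell$ is finite, then $|\theta_m|\ge\eta F_m/2$ at that iterate. The plane of $\theta_m$ has $\Gamma_p=4W^2$, so (18) and (19) give

$$\ell\ge\frac{\rho_{s_0}W^2\eta^2F_m^2}{16w}\ge\kappa F_m\epsilon^{-2}. \tag{20}$$

We claim that no iterate of index less than $\ell$ is an $\epsilon$-KKT point. Until $x$ first exceeds $1/10$, it lies in $[0,1/10]$ by Lemma 4.7, and Lemma 4.6 proves the claim. When $x$ first exceeds $1/10$, Lemma 4.7 and (12) give
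$$D\ge w\sum x\,\Delta_x\ge w\big(\tfrac1{200}-o(1)\big),$$
where the sum over the preceding sweeps is a Riemann sum of mesh $o(1)$. Since $D$ never decreases, (14) gives $f<f_0-w/500$ at this and all later iterates. Lemma 4.6 again proves the claim.

*Part III: Choice of $m$.* If $n<3m_0$, use Part I and decrease $\kappa$. Otherwise take $\epsilon_0\le\eta w_0/F_{m_0}$, and let $m\ge m_0$ be the largest integer with $3m\le n$ that satisfies (13). Put $\phi=(1+\sqrt5)/2$. Since $F_m\ge\phi^{m-2}$, $\phi^{1/3}>1.17$ and $F_{m+1}\le2F_m$, we have
$$F_m\ge\kappa\min\{1.17^n,\epsilon^{-1}\}.$$
Together with (20), this proves the bound for one tensor $\mathcal A$, and $\|\mathcal A\|_\infty\le1/2$.

*Part IV: Openness.* Suppose that tensors $\mathcal A_i\to\mathcal A$ have admissible runs that violate the bound. After passing to a subsequence, these runs reach an $\epsilon$-KKT point at the same index, with the same stage lengths and penalties up to that index. By boundedness, we may also assume that their proximal coefficients, factors, tensors $\mathcal B,\mathcal X$ and witnesses converge.

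The conditions defining an admissible run are closed. So are those of Definition 2.1, because $\partial\|\cdot\|_1$ is bounded and has a closed graph. The limit is an admissible run for $\mathcal A$ that violates the bound, a contradiction. □

### 4.6 Gradient steps

The method of [14] minimizes $\widetilde L(\mathbb U)=\min_{\mathcal B}L_\rho(\mathbb U,\mathcal B;\mathcal X)$ by Riemannian gradient descent. Accordingly, let a *gradient sweep* perform Step 1 with $c_0=0$, and then replace every $U^{(j)}$ by the orthogonal polar factor of
$$\big(I-h\operatorname{skew}(\mathcal Y_{[j]}(\mathcal G_0)_{[j]}^{\mathsf T})\big)U^{(j)} .$$
We require that $0\le h\le1/\rho$, and that $\widetilde L$ decreases by some $d\ge\frac h2\chi(\mathbb U,\mathcal Y)^2$. A stage consists of any number of gradient sweeps, the last of which has $h=0$. Multipliers and penalties are updated as in an admissible run.

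**Corollary 4.8** (Gradient Steps) *For $k\ge3$, $n\ge3$ and sufficiently small $\epsilon$, there is a tensor in $(\mathbb R^n)^{\otimes k}$ with entries in $[-1,1]$ on which every such run, started with identity factors and zero multiplier, needs at least $\kappa\epsilon^{-2}\min\{1.17^n,\epsilon^{-1}\}$ sweeps with $h>0$ to reach an $\epsilon$-KKT point.*

*Proof* Use the same examples with $W=1$, and put $\overline c=1$ in the constants. By (2), $\|\mathcal Y\|_\infty\le1$ and $\|\mathcal X\|_\infty\le1$. Define the forces with $v_t'=v_t$.

By the first step of the proof in Appendix B, the skew matrix above is block diagonal. Its block on the plane $p$ is $-\frac12\Phi_p$ times the rotation through $\pi/2$. Hence the structure is preserved, and
$$\Delta_p=\arctan(h\Phi_p/2),\qquad \chi(\mathbb U,\mathcal Y)^2=\tfrac12\sum_p\Phi_p^2 .$$
It follows that (12) holds with $\Gamma_p$ replaced by $4$. This is at least every lower bound on $\Gamma_p$ used in Sect. 4.5 and Appendix C.

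The proof of Lemma 4.5 applies to $\widetilde L$, since $\widetilde L\le L_\rho$ at the start of a stage, with equality at its end. The phases do not move before stage $s_0$, and afterwards they move by at most $C/\rho\le C\delta\le0.13$ per sweep. Appendix C allows $c_0=0$. Parts I–III of Sect. 4.5 therefore apply, with only the sweeps having $h>0$ counted in (18). □

The corollary covers [14, Algorithm 1] with the polar retraction and the step sizes of [14, Theorem 3.1]. That algorithm increases the penalty by a fixed factor in every stage, and the required decrease is [14, (3.29)]. Its steps satisfy $h\le1/\rho$ by [14, (3.14) and (3.16)], because the derivative of $\mathcal G$ has norm at least one when $W=1$. For problem (1) and fixed $k$, the constant in its $O(\epsilon^{-3})$ bound is polynomial in $N$. Taking $n=\lceil7\ln(1/\epsilon)\rceil$ shows that this bound is attained up to logarithmic factors.

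## 5 Conclusions

The convergence theorem of [8] can be strengthened to a quantitative one, and we have found the limit of such a strengthening in terms of $\epsilon$. Under the assumptions of Theorems 3.2 and 4.1, the worst-case number of sweeps has exponent two in fixed dimension and exponent three in logarithmic dimension. No choice of inner tolerances in $(0,1]$ improves either exponent.

The lower bound concerns these methods, with their geometric penalty updates, and not every algorithm for (1). The open set of hard tensors may be very small, so the bound says nothing about typical inputs or random starting points. We have not determined the growth of $C_*$ in $n$ beyond the exponential lower bound.

Lemma 4.5 shows how coefficients of size $\delta$ drive the penalty to order $1/\delta$, and (18) shows how this slows the motion of the large coefficients. This may bear on the dependence on the condition number observed in [8, Table 11]. Whether it explains that behavior for completely orthogonally decomposable tensors remains open.

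## Appendix A. Near-critical values

We use the following standard fact; see [16, Chapter 4].

**Theorem A.1** *Let $S\subseteq\mathbb R^a\times\mathbb R^b$ be semialgebraic, and suppose that all fibres $S_u=\{z:(u,z)\in S\}$ lie in one bounded set. Then there is a constant $C_S$ such that every fibre has at most $C_S$ connected components, and any two points of a component are joined within it by a rectifiable path of length at most $C_S$.*

The next lemma adapts the argument of [15] to the augmented Lagrangian. Its constant does not depend on $\rho$.

**Lemma A.2** *Given $\mathcal A,\mathcal X$ and $\rho,\lambda>0$, consider the pairs $(\mathbb U,\mathcal B)$ with orthogonal factors and $\|\mathcal B\|_\infty\le\sqrt N+2/\rho_1$ for which $\mathcal X^+=\mathcal X+\rho(\mathcal G(\mathbb U)-\mathcal B)$ satisfies*
$$\operatorname{dist}(\mathcal X^+,\partial\|\mathcal B\|_1)\le\lambda,\qquad\chi(\mathbb U,\mathcal X^+)\le\lambda .$$
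*The values of $L_\rho(\cdot,\cdot;\mathcal X)$ at these pairs lie in at most $C_*$ intervals of length at most $C_*\lambda$, where $C_*$ depends only on $n_1,\dots,n_k$ and $\rho_1$.*

*Proof* Fix one of the $3^N$ sign patterns of $\mathcal B$. The pairs with this pattern form a uniformly bounded semialgebraic family, parametrized by $(\mathcal A,\mathcal X,\rho,\lambda)$. On each fibre, $L_\rho$ agrees with a polynomial. Along a unit speed path in a fibre, its derivative is almost everywhere
$$\langle\operatorname{sign}\mathcal B-\mathcal X^+,\dot{\mathcal B}\rangle+\langle\mathcal X^+,\dot{\mathcal G}\rangle .$$
The first summand has absolute value at most $\lambda$, because $\dot{\mathcal B}$ vanishes on the zero entries of $\mathcal B$. So does the second, because $\chi(\mathbb U,\mathcal X^+)\le\lambda$. Theorem A.1 completes the proof. □

## Appendix B. Proof of Lemma 4.2

*Proof* We first show that $\mathcal P_{[j]}\mathcal Q_{[j]}^{\mathsf T}$ is block diagonal for structured tensors $\mathcal P,\mathcal Q$. Two distinct terms $t,t'$ can contribute to this product only if they share their blocks in all modes other than $j$. By (S), these blocks are then two planes $p,p'$. Contracting $\mathcal E_t$ with $\mathcal E_{t'}$ or with $\overline{\mathcal E_{t'}}$ over them produces the factor
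$$(1\mp s_{tp}s_{t'p})(1\mp s_{tp'}s_{t'p'}),$$
which vanishes by (S). Only products of a term with itself remain, and each is supported on one diagonal block.

We now use induction over the sweeps and over $j$. The preceding cores have entries in $[-1,1]$, so $|y_t|\le\sqrt2K$ by (4). By (11), every block $p$ satisfies

$$\sum_{t\ni p}\mu_t|y_t||a_t|\le17KW\le\underline c/100. \tag{21}$$

Write $v_t'=v_te^{\mathrm i\omega_t}$, where $\omega_t$ is the phase change caused by the earlier modes of this sweep. Assume inductively that $|\omega_t|\le\omega\le0.13$ for all $t$.

Let $V_t,V_t'$ be the mode-$j$ flattenings of $\operatorname{Re}(v_t\mathcal E_t)$ and $\operatorname{Re}(v_t'\mathcal E_t)$. Either $\omega_t=0$, or $V_t'$ arises from $V_t$ by rotating a plane in another mode through $\pm\omega_t$. In both cases the symmetric part of $V_tV_t'^{\mathsf T}$ is $\cos\omega_t\,V_tV_t^{\mathsf T}$, which is positive semidefinite.

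Since $z_t=\rho v_t-y_t$, (21) shows that the symmetric part of $M_j$ is positive definite. Thus $M_j$ is block diagonal and each block has positive determinant. The maximizer $R_j$ is its unique orthogonal polar factor, which fixes every line and rotates every plane.

By (9), a rotation of $p$ through $\Delta$ contributes $\operatorname{Re}(\zeta_pe^{-\mathrm i\Delta})$ to $\langle R_j,M_j\rangle$, where
$$\zeta_p=2c_j+\sum_{t\ni p}\mu_t\operatorname{Re}(z_t\overline{v_t'})+\mathrm i\Phi_p .$$
By (21),
$$\operatorname{Re}\zeta_p\ge\underline c+\tfrac12\rho\Gamma_p,\qquad|\Phi_p|\le\rho\Gamma_p\,\omega+\underline c/100 .$$
Hence $\Delta_p=\arg\zeta_p$ has the sign of $\Phi_p$, and $|\Delta_p|\le2\omega+0.01$. In modes $1,2,3$ this gives the bounds $0.01$, $0.03$ and $0.09$. Their sum is $0.13$, which closes the induction.

Finally, the update of mode $j$ lowers $L_\rho$ by
$$\langle M_j-c_jI,R_j-I\rangle\ge\langle M_j,R_j-I\rangle=\sum_p(|\zeta_p|-\operatorname{Re}\zeta_p)=\sum_p\Phi_p\tan(\Delta_p/2),$$
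where $p$ runs over the planes of that mode. Since Step 1 does not raise $L_\rho$, the first inequality in (12) follows. The second follows from $\Phi_p=\operatorname{Re}\zeta_p\tan\Delta_p$. □

## Appendix C. Proof of Lemma 4.7

*Proof* A superscript $+$ denotes a value after the sweep. In particular,
$$\xi_t^+=\xi_t+\rho(v_t^+-b_t^+)=y_t+\rho(v_t^+-v_t)$$
is the multiplier that is adopted if the stage ends.

We have $\rho(b_t^+-v_t)=\xi_t-y_t$. By Lemmas 2.3 and 4.5, every sweep from stage $s_0$ on therefore satisfies

$$|b_t^+-v_t|\le C\delta,\qquad|b_t|,\ |b_t^+|\le|a_t|+C\delta. \tag{22}$$

For $b_t$ in the first such sweep, we use that the preceding penalty, if any, is at least $\rho_{s_0}/\gamma$. For large $m$ we also have $\rho\ge14\overline c$.

For the drivers, write $b_*=b_+-b_-$, and similarly $\xi_*$ and $v_*$. Note that $|v_*|\le2w|x|$. We prove by induction that the following hold at the start of each sweep under consideration.

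(a) $x\ge0$, $|b_*|\le7wx$ and $|\xi_*|\le5\rho wx$.

(b) For each trigger, $b_t$ and $\xi_t$ lie in the closed first quadrant, and $\operatorname{Im}(\xi_t\overline{v_t})\ge0$.

They hold initially by Lemma 4.5(i). Since the plane of $x$ is in mode 1,
$$\Phi_x=-2\operatorname{Im}(y_+\overline{v_+}-y_-\overline{v_-})+\sum_{\text{triggers}}\operatorname{Im}(y_t\overline{v_t}). \tag{23}$$

*Part I: The drivers.* The real and imaginary parts of $v_\pm$ exceed $w/3$. By (22), those of $b_\pm^+$ are positive. Soft-thresholding therefore subtracts the same number from both drivers, and
$$b_*^+=\frac{\rho v_*+\xi_*+c_0b_*}{\rho+c_0},\qquad y_\pm=1+\mathrm i+c_0(b_\pm^+-b_\pm).$$
In particular, $|b_*^+|\le7wx$.

The summands $1+\mathrm i$ contribute $4w\,g(\alpha+\theta_1)\sin x\ge3wx$ to (23). Since $|b_-^+-b_-|\le4w$ by (22), the remaining contribution of the drivers has absolute value at most
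$$2\overline c\,\big(|b_*^+-b_*|\,w+|b_-^+-b_-|\,|v_*|\big)\le44\overline c\,w^2x\le wx .$$
Thus the drivers contribute at least $2wx$.

*Part II: The triggers.* Fix a trigger and omit its index. Then $v=\delta e^{\mathrm i\varphi}$ with $\varphi=\alpha-x\in(0,\alpha]$. By (b), $b^+$ lies in the closed first quadrant. By (2) and (22), both coordinates of $y$ are at most $1+o(1)$, and a coordinate of $y$ equals $1+o(1)$ whenever the same coordinate of $b^+$ is positive.

If $\operatorname{Im}b^+=0$, then $y=\rho v+\xi-\rho b^+$ gives

$$\operatorname{Im}(y\overline v)=\operatorname{Im}(\xi\overline v)+\rho b^+\operatorname{Im}v\ge0. \tag{24}$$

If $\operatorname{Im}b^+>0$, then

$$\operatorname{Im}(y\overline v)\ge\delta(\cos\varphi-\sin\varphi-o(1))\ge\delta\big(\tfrac15-o(1)\big)>0. \tag{25}$$

Hence $\Phi_x\ge2wx$, and so $\Delta_x\ge0$. Also $|\Phi_x|\le Cw$ by (23), and $\Gamma_x\ge4w^2$. By (12),

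$$\Delta_x\le\frac C{\rho w}=o(1),\qquad \rho|v^+-v|\le\rho\delta\Delta_x\le\frac{C\delta}w=o(1). \tag{26}$$

*Part III: The induction step.* We have $x^+\ge x$ and $0<\arg v^+\le\arg v$. If the stage continues, the multipliers are unchanged, and (a) and (b) follow from the bounds on $b_*^+$ and $b^+$ above. In particular, $\operatorname{Im}(\xi\overline{v^+})\ge0$.

Suppose that the stage ends. For the drivers,
$$|\xi_*^+|=|c_0(b_*^+-b_*)+\rho(v_*^+-v_*)|\le(14\overline c+4\rho)wx^+\le5\rho wx^+ .$$
The penalty does not decrease, so (a) persists.

For a trigger, $\xi^+=y+o(1)$ by (26). If a coordinate of $b^+$ is positive, the same coordinate of $\xi^+$ is thus $1+o(1)$. If it is zero, that coordinate of $\xi^+$ equals the one of $\xi+\rho v^+$, which is nonnegative. So $\xi^+$ lies in the closed first quadrant. Finally, (24) and (25) remain valid with $(y,v)$ replaced by $(\xi^+,v^+)$, and give $\operatorname{Im}(\xi^+\overline{v^+})\ge0$. Hence (b) persists. □
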